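# One Bit Flip at a Time: Learning DNF Formulas and Decision Lists under Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to learn DNF formulas and decision lists when the learner may only request the labels of points very close to its training examples. The distribution is unknown and $p$-smooth: given all the other bits, each bit takes either value with probability at least $p$. We prove that queries at Hamming distance one suffice to learn decision lists of width $w$ in time $(w/p)^{O(w)}$, up to polynomial factors. For constant $p$, polynomial-size DNF formulas are learned in time $n^{O(\log\log n)}$. The previous bound for these distributions was $n^{O(\log n)}$, even with unrestricted queries. Assuming that exhaustive search for juntas is optimal up to a constant in the exponent, we show that both bounds are tight. They remain tight when the query radius grows to $w/\log w$ and $\log n/\log\log n$ respectively. Under the same assumption, no radius $o(\log n)$ allows polynomial-time learning of DNF formulas, even under the uniform distribution.

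## 1 Introduction

Many of the strongest positive results in learning theory let the learner ask for the label of any point. The best-known example is the polynomial-time algorithm of Jackson (1997) for DNF formulas under the uniform distribution. Two obstacles separate such results from their use. The queried points may look nothing like the data, so a human cannot label them. The analysis also relies on independent features, which data seldom have.

Awasthi, Feldman and Kanade (2013) proposed a model that addresses both obstacles. Queries must be *$r$-local*, that is, within Hamming distance $r$ of a training example. The distribution need only be *locally smooth*, meaning that neighboring points have comparable probabilities. In this model they learned sparse polynomials with $r=O(\log n)$.

For DNF formulas they obtained time $n^{O(\log\log n)}$, with $r=O(\log n)$ and under the uniform distribution. They pointed out that time $n^{O(\log n)}$ is achievable under smooth distributions with no queries, and that the difficulty is to go below it. At the smallest radius, $r=1$, Bary-Weisberg, Daniely and Shalev-Shwartz (2020) learned DNF formulas under the promise that every term can be read from the neighborhood of a single example. These works leave the following question open: *"How fast can arbitrary DNF formulas be learned under smooth distributions when the queries change only a few bits?"*

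We answer it for every radius between $1$ and $\log n/\log\log n$. Our algorithm builds conjunctions recursively. Given the current conjunction, it

1. keeps the examples that satisfy the conjunction;
2. stops if very few of them have the wrong label;
3. otherwise finds the sets of bits that, on sufficiently many examples, each change the label when flipped alone;
4. adds each such set to the conjunction in all possible ways.

**Main findings.**

- **Decision lists (Section 3.1).** With $1$-local queries, decision lists of width $w$ are learnable under every $p$-smooth distribution in time $(w/p)^{O(w)}$, up to polynomial factors. This covers DNF and CNF formulas of width $w$ and of any size.
- **DNF formulas of any width (Section 3.2).** For constant $p$, formulas with $s$ terms are learnable to error $\varepsilon$ in time $\mathrm{poly}(n)\,(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$.
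- **Matching lower bounds (Section 4).** Under a hardness assumption for juntas, both exponents are optimal. For polynomial-size DNF formulas and radius $r=o(\log n)$, the lower bound is $n^{\Omega(\min\{\log\log n,\,(\log n)/r\})}$.

The following table compares running times for polynomial-size DNF formulas, inverse polynomial error, and constant $p$.

| Radius | Known, uniform | Known, smooth | This paper, smooth |
|---|---|---|---|
| $1\le r\le \log n/\log\log n$ | $n^{O(\log n)}$ | $n^{O(\log n)}$ | $n^{\Theta(\log\log n)}$ |
| $C\log n$ | $n^{O(\log\log n)}$ | $n^{O(\log n)}$ | $n^{O(\log\log n)}$ |
| unrestricted | $n^{O(1)}$ | $n^{O(\log n)}$ | $n^{O(\log\log n)}$ |

The lower bound in the first row is conditional, and it already holds for the uniform distribution.

The obstacle to overcome is the absence of a usable Fourier basis. A smooth distribution can contain correlations of any order, and the learner may be unable to model them. We work instead with the boundary of the target, for which smoothness gives enough control.

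**Related work.** Without queries, width-$w$ DNF formulas and decision lists are learnable in time $n^{O(w)}$ (Valiant, 1984; Rivest, 1987). Discarding long terms then gives time $n^{O(\log n)}$ for polynomial-size formulas (Verbeurgt, 1990). With unrestricted queries and the uniform distribution, Mansour (1995) obtained time $n^{O(\log\log n)}$ for constant error, before Jackson's theorem. For arbitrary distributions, queries do not help to learn DNF formulas if one-way functions exist (Angluin and Kharitonov, 1995). In that setting, Alman, Nadimpalli, Patel and Servedio (2025) use unrestricted queries to produce a quasi-polynomial list containing one term of the target.

The two papers nearest to ours are those discussed above, and we borrow from both. Awasthi et al. (2013) grow sets of variables for as long as a statistic stays large. Their statistic is a high-order derivative, which accounts for the logarithmic radius, and they bound the search using Fourier concentration. Bary-Weisberg et al. (2020) read a term from the bits on which a positive example is sensitive. We show that fragments of terms can be read in this way without any promise, and that the fragments can be assembled. Both papers also use codes to make local queries uninformative. The additional requirement in our lower bound is a code that is both dense and recognized by a small formula.

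Restricting the search to influential variables is an idea used for monotone DNF formulas by Feldman (2012) and for decision trees by Blanc, Lange, Qiao and Tan (2022), under product or uniform distributions. Two of our lemmas adapt classical facts to smooth distributions: the edge-isoperimetric inequality (Harper, 1964) and the satisfiability coding lemma (Paturi, Pudlák and Zane, 1999). We construct a decision list level by level, as Rivest (1987) does.

**Summary of the paper.** Section 2 describes the model and the algorithm. Section 3 states the upper bounds and sketches their proof. Section 4 is devoted to the lower bounds. The remaining proofs are in the Appendix.

## 2 Learning from single bit flips

### 2.1 Setting

**Notation.** For $x\in\{0,1\}^n$, we write $x^i$ for $x$ with bit $i$ flipped. The *sensitive set* of a Boolean function $g$ at $x$ is
$$S_g(x)=\{i: g(x^i)\ne g(x)\}.$$
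For a set $N\subseteq\{0,1\}^n$, we write $S_N$ for the sensitive set of its indicator.

A *term* $\pi$ is a conjunction of literals on distinct variables. It has $|\pi|$ literals, its set of variables is $\mathrm{var}(\pi)$, and the points that satisfy it form a subcube $Q_\pi$. We write $\pi\preceq t$ if every literal of $\pi$ is a literal of $t$, in which case $Q_t\subseteq Q_\pi$. A DNF formula has *width* $w$ if each of its terms has at most $w$ literals.

**The model.** The learner receives independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution $D$. An $r$-local query asks for $f(z)$, where $z$ is within Hamming distance $r$ of an example already received. The learner must output $h$ with $D(h\ne f)\le\varepsilon$, with probability at least $1-\delta$. We take $\varepsilon,\delta\in(0,1/2)$, and $\delta=0.1$ when it is not mentioned. Time bounds also cover the evaluation of $h$.

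### 2.2 Quick overview of the algorithm

The algorithm queries the $n$ neighbors of each example and nothing else. Its main subroutine is given a set $N$ and looks for short terms that almost avoid $N$. For a DNF formula, $N$ is the set of negative points.

The subroutine has parameters $w$, $A$ and $\gamma$. For a term $\pi$ and a nonempty set $J$ of variables disjoint from $\mathrm{var}(\pi)$, define
$$
\begin{aligned}
a(\pi)&=D(Q_\pi\cap N),\\
b(\pi,J)&=D\{x\in Q_\pi\setminus N:\ J\subseteq S_N(x)\},\\
b_A(\pi,J)&=D\{x\in Q_\pi\setminus N:\ J\subseteq S_N(x),\ |S_N(x)|\le A\}.
\end{aligned}
$$
Let $\hat a(\pi)$ and $\hat b(\pi,J)$ be the empirical versions of $a(\pi)$ and $b_A(\pi,J)$. They can be computed once we know which examples, and which of their neighbors, lie in $N$.

> **Algorithm 1: $\mathtt{Grow}(\pi)$.** All calls share one sample and one list $\mathcal L$, initially empty.
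>
> 1. If $\hat a(\pi)\le\gamma$, add $\pi$ to $\mathcal L$ and return.
> 2. *Accept* every nonempty $J$ disjoint from $\mathrm{var}(\pi)$ such that $|\pi|+|J|\le w$ and $\hat b(\pi,J)\ge A^{-|J|}\hat a(\pi)$.
> 3. For each accepted $J$ and each of the $2^{|J|}$ terms $\rho$ with $\mathrm{var}(\rho)=J$, call $\mathtt{Grow}(\pi\wedge\rho)$.

The search starts from the empty term and is stopped if it exceeds $A^{4w}$ calls.

### 2.3 Building the hypothesis

A *decision list of width $w$ with $\ell$ levels* is a sequence $F_1,\dots,F_\ell$ of width-$w$ DNF formulas with $F_\ell\equiv1$. Its value at $x$ is $i\bmod 2$, where $i$ is the first index such that $F_i(x)=1$. There is no bound on the number of terms in a level. A decision list in the usual sense, with $s$ rules, has at most $s+1$ levels.

Given $w,\ell,\varepsilon$ and a smoothness parameter $p$, we set
$$
\Lambda=\ln\frac{4n\ell}{\varepsilon},\qquad v=\left\lceil1600\,(w/p)^2\Lambda\right\rceil,\qquad A=v^2,\qquad \gamma=\frac{\varepsilon}{2\ell A^{4w}}. \tag{1}
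$$

> **Algorithm 2: $\mathtt{LearnList}$.** For $i=1,\dots,\ell$:
>
> 1. Let $N_i=\{x: H_1(x)=\dots=H_{i-1}(x)=0 \text{ and } f(x)\ne i\bmod 2\}$.
> 2. Draw a fresh sample, query all neighbors, and run $\mathtt{Grow}$ with $N=N_i$.
> 3. Let $H_i$ be the disjunction of the terms in $\mathcal L$.
>
> Return the decision list $H_1,\dots,H_\ell$, with value $0$ if no level applies.

The sample size is specified in Proposition 10.

## 3 Main result: learning in time $(w/p)^{O(w)}$

We work under two assumptions.

**Assumption 1 (Smooth distribution).** The distribution $D$ is *$p$-smooth* for some $p\in(0,1/2]$. That is, for all $x$ and $i$,
$$D(x)\ge p\,\bigl(D(x)+D(x^i)\bigr).$$

**Assumption 2 (Bounded width).** The target $f$ is a decision list of width $w\ge1$ with $\ell$ levels.

### 3.1 Statement

**Theorem 1 (Learning decision lists with $1$-local queries).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, $\mathtt{LearnList}$ returns a decision list of width $w$ whose error is at most $\varepsilon$. It makes only $1$-local queries and runs in time*
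$$\mathrm{poly}\bigl(n,\ell,1/\varepsilon,\log(1/\delta)\bigr)\cdot(w/p)^{O(w)}.$$
*The degree of the polynomial and the constant in the exponent are absolute.*

**Direct consequences.** A DNF formula has two levels and a CNF formula has at most three. Theorem 1 therefore replaces the classical $n^{O(w)}$ by a bound in which the exponent of $n$ does not depend on $w$, whatever the size of the formula.

A decision tree with $s$ leaves is a decision list with $s$ rules and width at most $\log_2 s$ (Blum, 1992). Trees of any depth are thus learned with $1$-local queries in time $s^{O(\log\log s+\log(1/p))}$, up to polynomial factors.

**Discussing the assumptions.** Assumption 1 is the local $\alpha$-smoothness of Awasthi et al. (2013), with $\alpha=(1-p)/p$. It holds for product distributions with marginals in $[p,1-p]$, and it is preserved by mixtures. Hence an *arbitrary* distribution becomes $p$-smooth when each bit is flipped independently with probability $p$. It also holds with constant $p$ for Markov random fields with bounded total interaction at each site, however slowly they mix. The algorithm needs no knowledge of $D$ other than $p$.

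**Limitations.** The labels must be exact, because label noise destroys the bound on sensitive sets that controls the search. The sample size and the size of the hypothesis can also be as large as the running time.

### 3.2 Further consequences: DNF formulas with long terms

Long terms are rarely satisfied under a smooth distribution. We cannot simply ignore them, since their probability may exceed the precision that $\mathtt{Grow}$ requires. However, the analysis of $\mathtt{Grow}$ needs only a tail bound on sensitivity, and this bound survives the presence of long terms.

**Theorem 2 (Learning $s$-term DNF formulas with $1$-local queries).** *Suppose that Assumption 1 holds and that $f$ is a DNF formula with at most $s\ge1$ terms. Set $w=\lceil p^{-1}\ln(2s/\varepsilon)\rceil$ and $\ell=2$. With probability at least $1-\delta$, the formula $H_1$ computed by $\mathtt{LearnList}$ has error at most $\varepsilon$. For constant $p$, the running time is*
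$$\mathrm{poly}\bigl(n,\log(1/\delta)\bigr)\cdot(s/\varepsilon)^{O(\log\log(4s/\varepsilon))}.$$

### 3.3 Outline of the proof of Theorem 1

Fix a term $t$ of length at most $w$ that avoids $N$, and suppose that the search has reached some $\pi\preceq t$. A single missing variable of $t$ may have exponentially small influence, so adding one influential variable at a time can fail. An isoperimetric inequality (Lemma 6) shows that when this happens, many missing variables are sensitive at the same points. More precisely, some set $J$ of missing variables satisfies
$$b(\pi,J)\ge\left(\frac{p}{2w}\right)^{|J|}a(\pi)$$
(Lemma 7). The search can therefore always move closer to $t$.

In the other direction, sensitive sets larger than $A$ are very rare (Lemma 9). By counting boundary edges (Lemma 8), we deduce that only $A^{O(j)}$ sets of size $j$ are accepted. The branching factor is thus $A^{O(1)}$ per literal gained, and there are $A^{O(w)}$ calls in total (Proposition 10).

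Finally, the subroutine returns a sub-term of every term of the current level. That level is covered exactly, so the terms of the next level avoid the next set $N_i$ exactly. This is why the errors of the levels only add up.

## 4 Optimality of Theorems 1 and 2

A *$k$-junta* is a Boolean function that depends on at most $k$ variables. To *identify* it is to find these variables from uniformly random labeled examples, with probability at least $2/3$.

**Assumption 3 (Hardness of juntas).** There is a constant $\kappa>0$ with the following property. For every function $m=m(k)$ such that $m/k\to\infty$, no algorithm identifies all $k$-juntas on $m$ variables in time $(m/k)^{\kappa k}$ for all sufficiently large $k$.

The known algorithms improve on exhaustive search only by a constant factor in the exponent (Mossel, O'Donnell and Servedio, 2004; G. Valiant, 2015). The corresponding lower bound is a theorem for statistical query algorithms (Blum et al., 1994). We use the assumption also when $m$ is polynomial in $k$ or only slightly superlinear, which goes beyond its most common form, where $k=O(\log m)$. Vardi (2026) derives hardness of learning juntas from lattice assumptions, but in the distribution-free setting, and that result does not imply Assumption 3.

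**Theorem 3 (Lower bounds for small radius).** *Under Assumption 3, there is a constant $c>0$ such that the following hold.*

1. *Let $p=p(w)\in(0,1/2]$ be efficiently computable, and let $1\le r(w)\le w/\ln w$. No algorithm with $r$-local queries learns width-$w$ DNF formulas under all $p$-smooth distributions in time $\mathrm{poly}(n,1/\varepsilon)\,(w/p)^{cw}$.*
2. *Let $1\le r(n)=o(\log n)$. No algorithm with $r$-local queries learns $n$-term DNF formulas on $n$ variables to error $1/n$ under the uniform distribution, for all large $n$, in time $n^{c\min\{\ln\ln n,\ (\ln n)/r\}}$.*

The theorem follows from two unconditional reductions, one for each of the parameters $w$ and $p$.

### 4.1 Dependency on the width

**Proposition 4 (Hiding a junta in a code with short checks).** *Let $k$ be sufficiently large, let $r\ge1$, and let $K$ be an integer with*
$$2\le K\le\min\{\sqrt k,\ e^{k/(200r)}\}.$$
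*Set $m=Kk$. Suppose that width-$k$ DNF formulas with at most $4^k$ terms on $m$ variables can be learned to error $8^{-k}$ under the uniform distribution, with $r$-local queries, in time $T$. Then $k$-juntas on $m$ variables can be identified in time $2^{O(k)}T$.*

*Proof.* By Lemma 12, with probability $1-o(1)$ we obtain a matrix $B\in\mathbb F_2^{k\times m}$ whose rows have weight at most $k$ and whose kernel has no nonzero vector of weight at most $2r$. Let $U$ be the image of $B$, so that $|U|\le2^k$. A breadth-first search over $U$, with the columns of $B$ as steps, gives for each $\sigma\in U$ a vector $e_\sigma$ of minimum weight with $Be_\sigma=\sigma$.

Let $g$ be the unknown junta. For $u\in U$, define
$$f_u(x)=g(x)\vee[Bx\ne u].$$
The violation of one check is a width-$k$ DNF formula with at most $2^k$ terms, and so is $g$. Hence $f_u$ has width $k$ and at most $(k+1)2^k\le4^k$ terms.

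To simulate an example of $f_u$, draw examples $(y,g(y))$ until $By=u$. This takes at most $2^k$ draws on average. Then draw $\sigma$ uniformly from $U$ and set $x=y\oplus e_\sigma$. Given $\sigma$, the point $x$ is uniform on the coset $\{Bx=u\oplus\sigma\}$. Thus $x$ is uniform on $\{0,1\}^m$.

We can label every point $z$ within distance $r$ of $x$, including $x$ itself. If $Bz\ne u$, the label is $1$. Otherwise $B(z\oplus x)=\sigma$, so $|e_\sigma|\le|z\oplus x|\le r$. Then $z\oplus y$ lies in the kernel and has weight at most $2r$. Therefore $z=y$, and the label is $g(y)$. The simulation is exact.

For each $u$, run the learner $O(k)$ times and keep the hypothesis $h_u$ that performs best on $2^{O(k)}$ further simulated examples. With probability at least $0.99$, every $h_u$ has error at most $2\cdot8^{-k}$ for $f_u$. Since $g(x)=f_{Bx}(x)$, the function $h(x)=h_{Bx}(x)$ has error at most $2\cdot4^{-k}$ for $g$. Lemma 13 then identifies $g$.

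The expected running time is $2^{O(k)}T$. Stopping at twenty times this bound lowers the success probability by at most $0.05$. ∎

### 4.2 Dependency on the smoothness parameter

For small $p$, we use a noisy version of the repetition code of Bary-Weisberg et al. (2020).

**Proposition 5 (Hiding a junta in a noisy repetition code).** *Let $k$ be sufficiently large, let $r\le k$ and $p\le k^{-5}$, and set $m=\lfloor1/(8kp)\rfloor$. Suppose that width-$k$ DNF formulas on $4km$ variables can be learned to error $8^{-k}$ under every $p$-smooth distribution, with $r$-local queries, in time $T\le p^{-k}$. Then $k$-juntas on $m$ variables can be identified in time $2^{O(k)}\mathrm{poly}(m)\,T$.*

*Proof.* Let $\mathrm{Enc}(y)$ replace each bit of $y\in\{0,1\}^m$ by a block of $4k$ copies. Let $D$ be the law of $\mathrm{Enc}(y)$, for uniform $y$, after each bit is flipped independently with probability $p$. This distribution is $p$-smooth.

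Let $f(x)=1$ if some block of $x$ is not constant, or if $g$ equals $1$ on the first bits of the blocks. Then $f$ is a width-$k$ DNF formula and $f\circ\mathrm{Enc}=g$.

From an example $(y,g(y))$ we generate $x\sim D$. We label a point within distance $r$ of $x$ by $g(y)$ if it equals $\mathrm{Enc}(y)$, and by $1$ otherwise. This can be wrong only if some $\mathrm{Enc}(y')$ with $y'\ne y$ is within distance $r\le k$ of $x$. In that case the noise has flipped at least $3k$ bits in one block. The probability that this happens for any of the at most $T$ examples is at most
$$T\,m\,2^{4k}p^{3k}\le16^kp^{2k-1}=o(1).$$

With probability $0.9-o(1)$, the learner therefore returns $h$ with error at most $8^{-k}$ under $D$. The noise flips no bit with probability at least $1-4kmp\ge1/2$, so $h\circ\mathrm{Enc}$ has error at most $2\cdot8^{-k}$ for $g$. We conclude with Lemma 13. ∎

## 5 Conclusion: strengths and weaknesses of single bit flips

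Under a smooth distribution, flipping one bit at a time reduces the cost of learning rules of width $w$ from $n^{O(w)}$ to $(w/p)^{O(w)}$, up to polynomial factors. Under Assumption 3, flipping up to $w/\log w$ bits brings no further improvement, apart from the constant in the exponent.

For polynomial-size DNF formulas under the uniform distribution, the same assumption gives three distinct complexities. The cost is $n^{\Theta(\log n)}$ without queries, $n^{\Theta(\log\log n)}$ with queries of small radius, and polynomial with unrestricted queries.

Two questions are not settled here. Our lower bound for the uniform distribution requires inverse polynomial error, so it leaves room for a faster algorithm at constant error. It also stops being superpolynomial at radius $\Theta(\log n)$. We have thus shown that the logarithmic radius considered by Awasthi et al. (2013) is necessary for polynomial time, but not whether it is sufficient.

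# Appendix

Appendix A contains the inequalities on sensitive sets, and Appendix B applies them to $\mathtt{Grow}$. Theorems 1 and 2 are proved in Appendix C. Appendix D completes the lower bounds.

## A The study of sensitive sets

Throughout this appendix, $D$ is $p$-smooth. We use three immediate consequences of the definition.

- We have $D(x^i)\le D(x)/p$ for all $x$ and $i$.
- Conditioning $D$ on a subcube gives a $p$-smooth distribution on the free coordinates.
- Given the values of any set of other bits, a bit takes each value with probability in $[p,1-p]$. In particular, $D(Q_\pi)\le e^{-p|\pi|}$.

### A.1 Large boundaries

**Lemma 6 (Isoperimetry).** *Let $\mu$ be a $p$-smooth distribution on $\{0,1\}^d$, and let $E$ be a nonempty subset. Then*
$$\sum_{x\in E}\mu(x)\,p^{-|S_E(x)|}\ge1.$$

*Proof.* We use induction on $d$, the case $d=0$ being clear. Split $E$ into two slices according to the last bit.

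If both slices are nonempty, apply the induction hypothesis to each slice with its conditional distribution, and average the two inequalities. Counting the last coordinate in $S_E(x)$ can only increase the sum.

If only one slice is nonempty, the last coordinate is sensitive at every point of $E$. It contributes a factor $1/p$. This compensates for the probability of the half-cube containing $E$, which is at least $p$. ∎

**Lemma 7 (Progress towards a term).** *Let $t$ be a term with $|t|\le w$ and $Q_t\cap N=\emptyset$. Let $\pi\preceq t$ satisfy $a(\pi)>0$. Then some nonempty $J\subseteq\mathrm{var}(t)\setminus\mathrm{var}(\pi)$ satisfies*
$$b(\pi,J)\ge\left(\frac{p}{2w}\right)^{|J|}a(\pi).$$

*Proof.* Let $I=\mathrm{var}(t)\setminus\mathrm{var}(\pi)$, which is nonempty because $a(\pi)>0$. Partition $Q_\pi$ into subcubes $Q$ whose set of free coordinates is $I$. Each $Q$ contains a point of $Q_t$, so $Q\setminus N$ is nonempty. Lemma 6, applied to $D$ conditioned on $Q$, gives
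$$\sum_{x\in Q\setminus N}D(x)\,p^{-|S_N(x)\cap I|}\ge D(Q).$$
Subtract $D(Q\setminus N)$ from both sides and sum over $Q$. With $\alpha=1/p-1$, we have $p^{-|S|}-1=\sum_{\emptyset\ne J\subseteq S}\alpha^{|J|}$ for every set $S$. We obtain
$$\sum_{\emptyset\ne J\subseteq I}\alpha^{|J|}\,b(\pi,J)\ge a(\pi).$$
If the conclusion failed for every $J$, the left-hand side would be at most
$$a(\pi)\left[\left(1+\frac1{2w}\right)^w-1\right]\le(\sqrt e-1)\,a(\pi)<a(\pi),$$
which is a contradiction. ∎

### A.2 Small boundaries

**Lemma 8 (Counting boundary edges).** *Let $\zeta=D(|S_N(x)|>A)$. For every term $\pi$ and every $j\ge1$,*
$$\sum_{|J|=j,\ J\cap\mathrm{var}(\pi)=\emptyset}b_A(\pi,J)\le\frac{A^{j-1}}{p}\bigl(A\,a(\pi)+n\zeta\bigr).$$

*Proof.* Let $d(x)=|S_N(x)\setminus\mathrm{var}(\pi)|$. A point $x\in Q_\pi\setminus N$ with $|S_N(x)|\le A$ is counted $\binom{d(x)}{j}\le A^{j-1}d(x)$ times on the left-hand side.

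The sum $\sum_{x\in Q_\pi\setminus N}D(x)d(x)$ runs over the edges of $Q_\pi$ that have exactly one endpoint in $N$. Each edge is weighted by its endpoint outside $N$. Weighting it by the other endpoint instead loses at most a factor $1/p$, so
$$\sum_{x\in Q_\pi\setminus N}D(x)d(x)\le\frac1p\sum_{y\in Q_\pi\cap N}D(y)\,|S_N(y)|\le\frac{A\,a(\pi)+n\zeta}{p}.\qquad∎$$

The next proof is the random-order argument of Paturi, Pudlák and Zane (1999), with $D$ in place of the uniform distribution.

**Lemma 9 (Tail of the sensitivity).** *Let $G$ be a DNF formula of width $w$. For every $\theta\ge w$,*
$$D(|S_G(x)|>\theta)\le e^{-p\theta/w}.$$

*Proof.* If $G(x)=1$, then $S_G(x)$ is contained in the variables of any satisfied term, so $|S_G(x)|\le w$. It remains to consider $Z=G^{-1}(0)$.

Fix an order $\omega$ on the variables. Say that $i$ is *forced* at $x\in Z$ if every $y\in Z$ that agrees with $x$ on the variables preceding $i$ also has $y_i=x_i$. Let $\Phi_\omega(x)$ be the number of forced variables.

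Generate a point bit by bit in the order $\omega$. When exactly one value of the next bit admits a completion in $Z$, choose that value. Otherwise draw the bit from its conditional law under $D$. Under $D$, each forced value has conditional probability at most $1-p\le e^{-p}$. This process therefore produces $x\in Z$ with probability at least $D(x)e^{p\Phi_\omega(x)}$, and
$$\sum_{x\in Z}D(x)\,e^{p\Phi_\omega(x)}\le1. \tag{2}$$

Now let $x\in Z$ and $i\in S_G(x)$. Some term of $G$ is violated by $x$ only at the variable $i$. If $i$ comes last among the variables of that term, then $i$ is forced. For a uniformly random order, it follows that $\mathbb E_\omega\Phi_\omega(x)\ge|S_G(x)|/w$. Averaging (2) over $\omega$ and applying Jensen's inequality, we get
$$\sum_{x\in Z}D(x)\,e^{p|S_G(x)|/w}\le1.$$
Markov's inequality gives the result. ∎

## B The study of $\mathtt{Grow}$

**Proposition 10 (Listing the terms that avoid a set).** *Let $D$ be $p$-smooth, let $N\subseteq\{0,1\}^n$, and let $w\ge1$, $A\ge8w/p$ and $\gamma\in(0,1)$. Set $\tau=\gamma A^{-w}/2$, and suppose that*
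$$D(|S_N(x)|>A)\le\frac{\tau}{2n}. \tag{3}$$
*Run $\mathtt{Grow}$ on $M=\lceil2\tau^{-2}\ln(2(3n+1)^w/\delta)\rceil$ examples. With probability at least $1-\delta$:*

1. *the search ends within $A^{4w}$ calls, so that $|\mathcal L|\le A^{4w}$;*
2. *every $\pi\in\mathcal L$ satisfies $a(\pi)\le2\gamma$;*
3. *for every term $t$ with $|t|\le w$ and $Q_t\cap N=\emptyset$, the list contains some $\pi\preceq t$.*

*The running time is $\mathrm{poly}(n,1/\gamma,\log(1/\delta))\,A^{O(w)}$.*

*Proof.* There are at most $(3n+1)^w$ pairs $(\pi,J)$ on disjoint variables with $|\pi|+|J|\le w$. Here we allow $J=\emptyset$ to account for the quantities $a(\pi)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have
$$|\hat a(\pi)-a(\pi)|\le\tau/2\quad\text{and}\quad|\hat b(\pi,J)-b_A(\pi,J)|\le\tau/2$$
for all of them. We work on this event. By (3), we also have $\hat b(\pi,J)\ge b(\pi,J)-\tau$.

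A call that does not stop at step 1 has $\hat a(\pi)>\gamma$. For such a call,
$$\tau\le\tfrac12A^{-j}\hat a(\pi)\qquad\text{for all }0\le j\le w. \tag{4}$$

*Claim 1.* By (4), an accepted set of size $j$ satisfies $b_A(\pi,J)\ge\frac12A^{-j}\hat a(\pi)$. By Lemma 8, (3) and (4),
$$\sum_{|J|=j}b_A(\pi,J)\le\frac{A^j}{p}\bigl(\hat a(\pi)+\tau\bigr)\le\frac{2A^j}{p}\,\hat a(\pi).$$
Hence at most $4A^{2j}/p\le A^{2j+1}$ sets of size $j$ are accepted. The call therefore has at most $2^jA^{2j+1}\le(A^4/2)^j$ children with $j$ new literals.

An integer $d\ge1$ can be written as an ordered sum of positive integers in $2^{d-1}$ ways. The number of calls with $|\pi|=d$ is thus at most $2^{d-1}(A^4/2)^d=A^{4d}/2$. The total number of calls is at most $1+\sum_{d=1}^wA^{4d}/2\le A^{4w}$.

*Claim 2.* A listed term satisfies $a(\pi)\le\gamma+\tau/2\le2\gamma$.

*Claim 3.* Consider a call with $\pi\preceq t$ that does not add $\pi$ to the list. By (4), $a(\pi)\ge\hat a(\pi)/2>0$. Let $J$ be the set given by Lemma 7, and let $j=|J|\ge1$. Since $p/(2w)\ge4/A$,
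$$\hat b(\pi,J)\ge4A^{-j}a(\pi)-\tau\ge2A^{-j}\hat a(\pi)-\tfrac12A^{-j}\hat a(\pi)\ge A^{-j}\hat a(\pi).$$
So $J$ is accepted, and one child of the call is a strictly longer sub-term of $t$. Starting from the empty term, this can happen at most $w$ times, after which a sub-term of $t$ is listed.

*Running time.* An accepted set has $\hat b(\pi,J)>0$. It is therefore contained in $S_N(x)$ for some example $x$ with $|S_N(x)|\le A$. Each call needs to examine at most $M(A+1)^w$ sets, which gives the stated bound. ∎

## C Proof of the main results

### C.1 Choice of the parameters

**Lemma 11 (Parameters).** *With the choices (1) and $\tau=\gamma A^{-w}/2$, we have $A\ge8w/p$, $pv\ge3w$, and*
$$3\ell\,e^{w-pv/2}\le\frac{\tau}{2n}.$$
*Moreover, $A^w\le\mathrm{poly}(n\ell/\varepsilon)\,(w/p)^{O(w)}$.*

*Proof.* The first two inequalities are clear, since $\Lambda\ge1$.

We have $\tau/(2n)=\varepsilon/(8n\ell v^{10w})$, so the displayed inequality is equivalent to
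$$pv/2\ge w+\ln(24n\ell^2/\varepsilon)+10w\ln v.$$
The first two terms on the right add up to at most $w+3\Lambda\le pv/4$. Since $\sqrt v\ge40w/p$, the last term is at most $10w\sqrt v\le pv/4$.

For the final claim, use $A\le(1601(w/p)^2\Lambda)^2$ together with $\Lambda^w\le w!\,e^\Lambda\le w^w\cdot4n\ell/\varepsilon$. ∎

### C.2 Proof of Theorem 1

We run each phase with confidence parameter $\delta/\ell$.

*Condition (3).* Fix a phase $i$ and condition on the earlier phases. Let $H=H_1\vee\dots\vee H_{i-1}$ and $G_j=F_1\vee\dots\vee F_j$, with $G_0\equiv0$. All of these are DNF formulas of width $w$.

Suppose that $j$ is the first level of $f$ satisfied by $x$. A flip that changes none of $H$, $G_{j-1}$ and $G_j$ does not change membership in $N_i$. Hence
$$S_{N_i}(x)\subseteq S_H(x)\cup S_{G_{j-1}}(x)\cup S_{G_j}(x).$$
If $|S_{N_i}(x)|>A$, then one of the $\ell+1$ formulas $H,G_1,\dots,G_\ell$ has more than $A/3$ sensitive variables at $x$. By Lemmas 9 and 11,
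$$D(|S_{N_i}(x)|>A)\le(\ell+1)e^{-pA/(3w)}\le(\ell+1)e^{-v}\le\frac{\tau}{2n}.$$
Proposition 10 therefore applies. With probability at least $1-\delta$, its conclusions hold in every phase.

*Every level is covered.* We prove by induction on $i$ that $F_i(x)=1$ implies $H_i(x)=1$.

Let $t$ be a term of $F_i$, and let $x\in Q_t$ satisfy $H_1(x)=\dots=H_{i-1}(x)=0$. By induction, $F_1(x)=\dots=F_{i-1}(x)=0$, and so $f(x)=i\bmod2$. This shows that $Q_t\cap N_i=\emptyset$. By Claim 3 of Proposition 10, $H_i$ contains a sub-term of $t$, which completes the induction. In particular, $H_\ell\equiv1$.

*Error and running time.* If $x$ is misclassified and $i$ is the first index with $H_i(x)=1$, then $x\in N_i$. By Claims 1 and 2, the total error is at most $\ell\cdot A^{4w}\cdot2\gamma=\varepsilon$. The running time follows from Proposition 10 and Lemma 11. ∎

### C.3 Proof of Theorem 2

Here $N_1=f^{-1}(0)$, and the choice of $w$ gives $s\le e^w$.

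*Condition (3).* Let $G$ be the disjunction of the terms of $f$ that have at most $v$ literals. If $S_f(x)\ne S_G(x)$, then $x$ violates at most one literal of some term with more than $v$ literals. Split each such term into two groups of at least $v/2$ literals. The point $x$ must satisfy one of these groups entirely, and this has probability at most $2se^{-pv/2}$.

Applying Lemma 9 to $G$, which has width $v$, and then Lemma 11, we obtain
$$D(|S_f(x)|>A)\le2se^{-pv/2}+e^{-pv}\le3e^{w-pv/2}\le\frac{\tau}{2n}.$$

*Error and running time.* Proposition 10 applies. By Claims 1 and 2,
$$D(H_1=1,\ f=0)\le2\gamma A^{4w}=\varepsilon/2.$$
By Claim 3, $H_1$ covers every term of $f$ of length at most $w$. Hence
$$D(H_1=0,\ f=1)\le se^{-pw}\le\varepsilon/2.$$
The running time is $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\,(w/p)^{O(w)}$, and $w=O(\log(s/\varepsilon))$ for constant $p$. ∎

## D Proof of the lower bounds

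### D.1 Technical results

**Lemma 12 (Codes with short checks).** *Let $k,r,K,m$ be as in Proposition 4. Let $B\in\mathbb F_2^{k\times m}$ have independent entries, each equal to $1$ with probability $1/(2K)$. With probability $1-o(1)$ as $k\to\infty$, every row of $B$ has weight at most $k$, and $Bz\ne0$ whenever $1\le|z|\le2r$.*

*Proof.* A row has expected weight $k/2$. By Chernoff's bound, some row has weight more than $k$ with probability at most $ke^{-k/6}$.

For a vector $z$ of weight $j\ge1$,
$$\mathbb P(Bz=0)=\left(\frac{1+(1-1/K)^j}{2}\right)^k\le\exp\left(-\frac k4\min\{j/K,1\}\right),$$
where we used $e^{-x}\le1-\frac12\min\{x,1\}$ for $x\ge0$.

The vectors of weight $j\le K$ contribute at most $\sum_{j\ge1}(me^{-k/(4K)})^j$ to the union bound. This is $o(1)$ because $K\le\sqrt k$.

For the remaining vectors, let $\lambda=k/r$. The assumptions give $\ln K\le\lambda/200$ and $\lambda\ge200\ln2>138$. The number of vectors of weight at most $2r$ is at most $(em/(2r))^{2r}$, and the logarithm of this number is
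$$\frac{2k}{\lambda}\left(\ln K+\ln\frac{e\lambda}{2}\right)\le0.01\,k+0.08\,k\le\frac k8.$$
The vectors of weight $K<j\le2r$ thus contribute at most $e^{k/8-k/4}=o(1)$. ∎

**Lemma 13 (From approximation to identification).** *Let $g$ be a $k$-junta on $m$ variables, and let $h$ have error at most $2^{-k-3}$ for $g$ under the uniform distribution. The relevant variables of $g$ can be found with probability at least $0.99$ from $2^{O(k)}\mathrm{poly}(m)$ evaluations of $h$.*

*Proof.* The probability $\mathbb P(g(x)\ne g(x^i))$ is $0$ if $i$ is irrelevant, and at least $2^{1-k}$ otherwise. Replacing $g$ by $h$ changes it by at most $2^{-k-2}$. It is enough to estimate the $m$ probabilities for $h$ to within $2^{-k-2}$ and to compare them with $2^{-k}$. ∎

### D.2 Proof of Theorem 3

*Part 1.* Suppose that such a learner exists for a small constant $c$. Take $k=w$ large and $\varepsilon=8^{-k}$. We distinguish two cases.

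- If $p>k^{-5}$, set $K=\lfloor k^{1/200}\rfloor$ and $m=Kk$. The uniform distribution is $p$-smooth and $k/r\ge\ln k$, so Proposition 4 applies. Since $k/p\le k^6$, we have $m/k\ge(k/p)^{1/1300}$.
- If $p\le k^{-5}$, set $m=\lfloor1/(8kp)\rfloor$. Then $k/p\le p^{-6/5}$, and the learner's running time is at most $p^{-k}$, so Proposition 5 applies. Here $m/k\ge p^{-3/5}/16\ge(k/p)^{1/2}/16$.

In both cases, for large $k$, we have $m/k\ge(k/p)^{1/1300}\to\infty$. Moreover, $k$-juntas on $m$ variables are identified in time
$$2^{O(k)}\,\mathrm{poly}(k/p)\,(k/p)^{ck}\le(k/p)^{2ck}\le(m/k)^{2600ck}.$$
For $c$ small enough, this contradicts Assumption 3.

*Part 2.* Given $k$, set $n=8^k$, $r=r(n)$, and
$$K=\left\lfloor\min\{\sqrt k,\ e^{k/(200r)}\}\right\rfloor.$$
Since $r=o(k)$, we have $K\to\infty$. For an absolute constant $c_1>0$ and all large $k$,
$$\ln K\ge c_1\min\{\ln\ln n,\ (\ln n)/r\}.$$

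A formula with at most $4^k$ terms on $Kk$ variables can be viewed as a formula with at most $n$ terms on $n$ variables. We pad the examples with uniform bits and ignore these bits in the queries. At the end we fix the padding of the hypothesis at random, which keeps its expected error equal to at most $1/n=8^{-k}$. By Markov's inequality the error is then at most $1.5\cdot8^{-k}$ with constant probability, and this suffices for the repetition and validation step in Proposition 4.

If the learner existed, that reduction would identify $k$-juntas on $Kk$ variables in time
$$2^{O(k)}\,n^{(c/c_1)\ln K}=2^{O(k)}K^{(c\ln8/c_1)k}.$$
For $c$ small enough, this is at most $K^{\kappa k}$ for all large $k$, contradicting Assumption 3. ∎
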